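\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\slide}{\mbox{\sc Slide}}
\newcommand{\regular}{\mbox{\sc Regular}}
\newcommand{\cardpath}{\mbox{\sc CardPath}}
\newcommand{\Search}{\mbox{\sc Search}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\desc}{\mathrm{desc}}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\pre}{\mathrm{pred}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Ot}{\widetilde{O}}

\title{SLIDE: Faster Randomised Propagation for Every Fixed Arity\\ over a Common Set of Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \slide\ constraint requires every $k$ consecutive variables in a sequence
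of length $n$ to satisfy the same constraint. Its intersection encoding
enforces generalised arc consistency (GAC) in $O(nd^k)$ time. We give a
randomised propagator for every fixed $k\geq 2$, assuming that the domains lie
in a common set of $d$ values and that a constraint check takes constant time.
It always enforces GAC, and its expected time is
$O(nd^{k+\varepsilon}/\min(n,d)^{1/(2k+2)})$ for any $\varepsilon>0$. This is
a polynomial improvement whenever $n\geq d^{\delta}$ for a fixed $\delta>0$,
however small. To our knowledge, such an improvement was known only for $k=2$.
We also show that neither the common set of values nor the condition on $n$
can be dropped.
\end{abstract}

\section{INTRODUCTION}

Rosters and production plans are often governed by one local rule that is
repeated along the whole planning horizon. A factory may restrict which three
products can follow each other on a machine, and a hospital may restrict the
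duties taken on any four successive days. Bessiere, Hebrard, Hnich, Kiziltan
and Walsh introduced the \slide\ constraint to capture such rules
\cite{slide}. For a rule of arity $k$ on $n$ variables with $d$ values each,
their Theorem~3 enforces generalised arc consistency in $O(nd^k)$ time and
$O(nd^{k-1})$ space. In effect, the table of the rule is read once per
position.

Since the table is the same at every position, we might hope to share this
work. The obstacle is that the work at one position depends on the result at
the position before. Jin recently overcame this obstacle for the simulation of
dense automata \cite{jin}, which covers the case $k=2$. For $k\geq3$, the
automaton behind \slide\ has $d^{k-1}$ states but only $d$ transitions out of
each, and Jin's algorithm gives no saving. Moreover, the sequence may be far
shorter than the number of states.

We improve the time bound for every fixed arity $k\geq2$. We assume that all
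domains lie in one set of $d$ values and that the rule can be checked in
constant time. Our propagator is randomised, but only its running time depends
on chance. There are three results. First, GAC can be enforced in expected
time
\[
O\!\left(\frac{nd^{k+\varepsilon}}{\min(n,d)^{1/(2k+2)}}\right)
\]
and space $O(nd^{k-1}+d^{k+\varepsilon})$, for any $\varepsilon>0$. This saves
a power of $d$ even if $n$ is an arbitrarily small fixed power of $d$. Second,
other settings of the same propagator take expected time $O(nd^{k-1/4})$ when
$n\geq d^{4k}$, and $O(nd^{1.787})$ when $k=2$ and $n=\Omega(d)$. For
$n=\Theta(d)$, the latter lowers Jin's exponent from $2.799841$ to $2.787$.
Third, no power of $d$ can be saved in the worst case if $n=d^{o(1)}$, or if
$d$ bounds only the size of each separate domain. The upper bounds rely on
fast matrix multiplication and are asymptotic. We make no claim about
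performance in a solver.

\section{SLIDE AND LAYERED GRAPHS}
\label{sec:graph}

Let $X_1,\ldots,X_n$ be variables whose domains $D(X_i)$ are subsets of a set
$\Sigma$ of $d\geq2$ values. Let $C$ be a constraint of fixed arity $k$, where
$2\leq k\leq n$. A \emph{solution} of $\slide(C,[X_1,\ldots,X_n])$ is an
assignment from the domains under which every $k$ consecutive variables
satisfy $C$. To enforce \emph{generalised arc consistency} (GAC) is to delete
from each domain exactly the values that the variable takes in no solution. We
work on a word RAM with $\Theta(\log nd)$-bit words that can draw random
integers. Checking $C$ on a tuple of $\Sigma^k$ takes constant time.

We view the intersection encoding of \cite{slide} as a directed graph $G$.
For $0\leq i\leq n-k+1$, the \emph{layer} $V_i$ is a separate copy of
$D(X_{i+1})\times\cdots\times D(X_{i+k-1})$. A layer has at most
\[
w=d^{k-1}
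\]
vertices, and we store its subsets as arrays of $w$ bits. For
$y\in\Sigma^{k-2}$, there is an edge from $(a,y)\in V_{i-1}$ to $(y,b)\in V_i$
iff $C(a,y,b)$ holds. Solutions correspond to paths from the first layer to
the last. Suppose we know which vertices are reachable from the first layer
and which can reach the last. A value is then supported iff it occurs, at the
position of its variable, in a vertex with both properties. We can thus
enforce GAC in $O(nw)$ further time. Reversing the sequence exchanges the two
reachability problems, so we consider only the first.

We write $\suc(S)$ and $\pre(S)$ for the successors and predecessors of a set
$S$ of vertices. For $v\in W$, we write $\desc_W(v)$ and $\anc_W(v)$ for the
descendants and ancestors of $v$ in the induced subgraph $G[W]$. Both sets
include $v$. For $S\subseteq W$, let
$\reach_W(S)=\bigcup_{v\in S}\desc_W(v)$. A set $Z\subseteq W$ is
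\emph{forward closed} in $W$ if no edge goes from $Z$ to $W\setminus Z$, and
\emph{backward closed} if no edge goes from $W\setminus Z$ to $Z$.

The propagator has a constant parameter $h\geq2$ and three further parameters
$B$, $K$ and $g$. All are integers, and
\begin{equation}\label{eq:params}
2\leq B\leq d,\qquad 1\leq K\leq d,\qquad 1\leq g\leq d,\qquad B^h\leq n .
\end{equation}
A \emph{block} of length $\ell$ is the union of $\ell+1$ consecutive layers.
It has \emph{level} $j$ if $\ell=B^j$. A block of level $j\geq1$ is the union
of $B$ \emph{children} of level $j-1$, where consecutive children share one
layer. The $B+1$ layers at which a child begins or ends form its
\emph{boundary}. We process one block of level $h$ at a time. It has at most
$N=w(B^h+1)=d^{O(1)}$ vertices. We put $t=\lfloor\log_2N\rfloor+1$.

Sample sizes are governed by an integer $\lambda=\Theta(\log d)$, whose
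constant is chosen in the proof of Theorem~\ref{thm:general}. An event holds
\emph{with high probability} if it fails with probability at most
$d^{O(1)}e^{-\lambda/3}$, where the exponent of $d$ depends only on $k$ and
$h$. The notation $\Ot$ hides a power of $\log d$ that depends only on $k$ and
$h$.

\section{SLIDE WITH BATCHED PROBES}

A \emph{probe} gives a subset $S$ of one layer and asks for $\suc(S)$ or for
$\pre(S)$. The intersection encoding amounts to $O(n)$ probes made one after
another, each costing $O(d^k)$. Probes that are known at the same time are
much cheaper, even if they concern different layers. Let
$M(a,b,c)\geq ab+bc+ca$ be the time to multiply an $a\times b$ Boolean matrix
by a $b\times c$ one, and put
\[
\rho=d^{k-2}M(d,d,BK).
\]
Note that $\rho\geq BKw$.

\begin{lemma}\label{lem:batch}
Any $BK$ probes can be answered together in $O(\rho)$ time.
\end{lemma}
\myproof
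For each $y\in\Sigma^{k-2}$, let $A_y$ be the $d\times d$ matrix with
$A_y[a,b]=1$ iff $C(a,y,b)$ holds. For each probe asking for $\pre(S)$ with
$S\subseteq V_i$, form a column whose entry $b$ is 1 iff $(y,b)\in S$.
Multiply $A_y$ by the matrix of these columns. A vertex $(a,y)\in V_{i-1}$ is
in $\pre(S)$ iff entry $a$ of the resulting column is 1. Successors are found
in the same way from the transpose of $A_y$.
\myqed

Call a procedure on a block of length $\ell$ \emph{$q$-parallel} if it runs in
$\Ot(\ell)$ stages, each of which computes for $\Ot(qw)$ time and then issues
$\Ot(q)$ probes. The answers are available in the next stage. By
Lemma~\ref{lem:batch}, any $B$ procedures that are $K$-parallel on blocks of
length $\ell$ can be run side by side in $\Ot(\ell\rho)$ time in total.

The simplest example is a \emph{sweep}. Given subsets $Q\subseteq W$ of a
block, we find $\reach_W(Q)$ from left to right with one probe per layer. The
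part in $V_i$ consists of $Q\cap V_i$ and the successors in $W$ of the part in
$V_{i-1}$. A sweep from right to left similarly marks the vertices that can
reach $Q$ in $G[W]$. Sweeps from random sets let every vertex learn some of its
descendants. The number of sweeps depends on how many each vertex needs, and
only logarithmically on the number of candidates.

\begin{lemma}\label{lem:list}
Let $P\subseteq W$ be subsets of a block and let $q\geq1$ be an integer. There
is a $q$-parallel procedure that, with high probability, lists
$\min(q,|P\cap\desc_W(v)|)$ distinct elements of $P\cap\desc_W(v)$ for every
$v\in W$. The same holds for ancestors.
\end{lemma}
\myproof
Give the vertices distinct names of $t$ bits. A \emph{trial} at rate $p$ puts
each element of $P$ into a set $Q$ independently with probability $p$. For each
bit position and each of the two bit values, it sweeps backwards from the
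elements of $Q$ having that value in that position. The set
$Q\cap\desc_W(v)$ is a singleton iff, for every position, exactly one of the
two sweeps marks $v$. In that case the marks spell the name of its element,
which we record for $v$. We run $16q\lambda$ trials at each of the rates
$2^{-1},\ldots,2^{-t-1}$. All sweeps advance together. When they reach a layer,
we decode the names for its vertices, remove duplicates and keep at most $q$
per vertex. This procedure is $q$-parallel and records only correct names.

Let $s=|P\cap\desc_W(v)|\geq1$. One of the rates satisfies
$1/(4s)<p\leq1/(2s)$. A trial at this rate records a given element with
probability $p(1-p)^{s-1}\geq1/(8s)$, and these events are disjoint for
different elements. Fix $q'=\min(q,s)$ disjoint subsets of $P\cap\desc_W(v)$,
each of size $\lfloor s/q'\rfloor\geq s/(2q)$. A trial records an element of a
given subset with probability at least $1/(16q)$. The subset is therefore
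missed by all trials with probability at most $e^{-\lambda}$. A union bound
over at most $N^2$ pairs of a vertex and a subset completes the proof. For
ancestors we sweep forwards.
\myqed

We use these lists to separate vertices with few descendants from those with
many.

\begin{lemma}\label{lem:split}
Let $W$ be a subset of a block and let $\tau\geq1$ be an integer. There is a
$1$-parallel procedure that, with high probability, finds a set $Z$ that is
forward closed in $W$, contains every $v$ with $|\desc_W(v)|\leq\tau$, and
contains no $v$ with $|\desc_W(v)|>4\tau$. The same holds for ancestors, with
$Z$ backward closed.
\end{lemma}
\myproof
If $\tau\leq\lambda$, Lemma~\ref{lem:list} with $P=W$ and $q=\tau+1$ identifies
the vertices with at most $\tau$ descendants, and we take these as $Z$.
Otherwise, put each vertex of $W$ into $P$ independently with probability
$\lambda/\tau$. Lemma~\ref{lem:list} with $q=2\lambda+1$ identifies
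$Z=\{v\in W:|P\cap\desc_W(v)|\leq2\lambda\}$. In both cases $q=\Ot(1)$, and $Z$
is forward closed because sets of descendants shrink along edges. In the second
case, $|P\cap\desc_W(v)|$ has mean at most $\lambda$ if
$|\desc_W(v)|\leq\tau$, and mean above $4\lambda$ if $|\desc_W(v)|>4\tau$. By
Chernoff's bounds, such a vertex is misplaced with probability at most
$e^{-\lambda/3}$. The argument for ancestors is symmetric.
\myqed

\section{SLIDE WITH PIVOTS}

To use batches, we must work on a block before we know which of its vertices
are reachable. We shall choose random \emph{pivots} in the block and record how
they are connected to its boundary. When the search arrives, it can quickly
mark the reachable pivots and all their descendants. A reachable vertex that
is left unmarked is unlikely to have many reachable ancestors.

For example, let $C$ be the binary constraint $\leq$, let
$D(X_1)=\{a,\ldots,d\}$, and let the other domains be $\{1,\ldots,d\}$. The
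values from $a$ upwards are reachable in every layer. A reachable pivot with
value $b$ marks the values from $b$ upwards in all later layers. The reachable
vertices left over form a thin band starting at $a$. We would like to repeat
the process on this band with a denser sample. However, we do not know where
the band ends and the unreachable vertices begin. The latter have many
ancestors and descendants, so a denser sample would make their lists too long.

The next lemma resolves this difficulty in general. Call a set $R$
\emph{$\sigma$-light} if $|\anc_R(v)|\leq\sigma$ for all $v\in R$. Every subset
of a $\sigma$-light set is $\sigma$-light. The lemma covers all light forward
closed sets at once by a few classes in which a dense sample is affordable.

\begin{lemma}\label{lem:classes}
Let $U$ be a subset of a block and let $\sigma\geq1$ be an integer. There is a
$1$-parallel procedure that outputs a sequence of at most $t^2$ disjoint
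subsets of $U$, called classes, such that with high probability:
\begin{enumerate}
\item[(a)] no edge goes from a class to an earlier class;
\item[(b)] $|\anc_W(v)|\leq64\sigma$ and $|\desc_W(v)|\leq64\sigma$ for every
class $W$ and every $v\in W$;
\item[(c)] every $\sigma$-light set that is forward closed in $U$ lies in the
union of the classes.
\end{enumerate}
\end{lemma}
\myproof
We use Lemma~\ref{lem:split} at most $t+t^2$ times, and assume that every use
succeeds. Let $U_1=U$. For $i=1,\ldots,t$, apply its version for descendants to
$U_i$ with $\tau=2\sigma$. Call the result $Z_i$, and let
$U_{i+1}=U_i\setminus Z_i$. We discard $U_{t+1}$.

Let $R$ be $\sigma$-light and forward closed in $U$. Then $R_i=R\cap U_i$ is
$\sigma$-light and forward closed in $U_i$. Counting the pairs joined by a path
in two ways gives
\[
\sum_{v\in R_i}|\desc_{U_i}(v)|=\sum_{v\in R_i}|\desc_{R_i}(v)|
=\sum_{v\in R_i}|\anc_{R_i}(v)|\leq\sigma|R_i| .
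\]
Each vertex of $R_{i+1}$ contributes more than $2\sigma$ to the first sum.
Hence $|R_{i+1}|\leq|R_i|/2$. As $2^t>N$, the set $R_{t+1}$ is empty, and
$R\subseteq Z_1\cup\cdots\cup Z_t$.

We now divide each $Z_i$ into classes. Its vertices have at most $8\sigma$
descendants in $G[Z_i]$. So every $Z\subseteq Z_i$ satisfies
$\sum_{v\in Z}|\anc_Z(v)|\leq8\sigma|Z|$, and at least half of the vertices of
$Z$ have at most $16\sigma$ ancestors in $G[Z]$. Starting from $Z=Z_i$, apply
the version of Lemma~\ref{lem:split} for ancestors to $Z$ with $\tau=16\sigma$.
Make the result a class, remove it from $Z$, and repeat. Each repetition at
least halves $Z$, so $t$ repetitions exhaust $Z_i$. This proves (c). Within
its class, a vertex has at most $64\sigma$ ancestors and at most $8\sigma$
descendants, which proves (b).

Output the classes of $Z_t$ first and those of $Z_1$ last. Within each $Z_i$,
output them in order of removal. Each $Z_i$ is forward closed in $U_i$, and
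each class is backward closed in the set $Z$ from which it was removed. This
proves (a).
\myqed

Each level of the propagator will improve lightness by a factor of $K$. Define
\[
\sigma_0=\bigl\lceil 2w(B/K)^{h-1}\bigr\rceil
\qquad\mbox{and}\qquad \sigma_j=\sigma_0K^j .
\]
A block of level $h-1$ has at most $2wB^{h-1}\leq\sigma_{h-1}$ vertices, so all
its subsets are $\sigma_{h-1}$-light.

Let $J$ be a block of level $j$, where $1\leq j<h$. To \emph{prepare} a set
$U\subseteq J$, we first apply Lemma~\ref{lem:classes} with $\sigma=\sigma_j$.
In each class $W$, we then make each vertex a pivot independently with
probability $\min(1,\lambda/\sigma_{j-1})$. Let $P$ be the set of pivots of
$W$. We apply both versions of Lemma~\ref{lem:list} to $P\subseteq W$ with
$q=128K\lambda$, and store the two lists of every vertex on the boundary of
$J$.

Preparation is $K$-parallel. By (b), the sets $P\cap\desc_W(v)$ and
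$P\cap\anc_W(v)$ have expected size at most $64K\lambda$. By Chernoff's bound,
each has more than $q$ elements with probability at most $e^{-\lambda/3}$. With
high probability, therefore, (a)--(c) hold and all stored lists are complete.
We then say that the preparation \emph{succeeds}.

\begin{lemma}\label{lem:mark}
Let $W$ be a class with pivots $P$ in a successful preparation at level $j$.
Given any $T\subseteq W$, we can compute $Y=\reach_W(P\cap\reach_W(T))$ in
$\Ot(B^{j-1}\rho)$ time.
\end{lemma}
\myproof
For $Q\subseteq W$, let $\loc(Q)$ be the union of $\reach_{W\cap J'}(Q\cap J')$
over the children $J'$ of the block. We compute it by $B$ sweeps, run side by
side, in $O(B^{j-1}\rho)$ time.

Consider a path in $G[W]$ from $T$ to a pivot. If it avoids the boundary, it
stays in one child, and the pivot is in $\loc(T)$. Otherwise, its first
boundary vertex is in $\loc(T)$ and has the pivot on its list of descendants.
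So $P'=P\cap\reach_W(T)$ is the union of $P\cap\loc(T)$ and the descendant
lists of the boundary vertices in $\loc(T)$.

Let $Y'$ be the set of boundary vertices of $W$ whose ancestor lists meet
$P'$. A path in $G[W]$ that starts in $P'$ either avoids the boundary or has
its last boundary vertex in $Y'$. Hence $Y=\loc(P'\cup Y')$. Reading the lists
takes $\Ot(BKw)\leq\Ot(\rho)$ time.
\myqed

\section{PROPAGATING SLIDE}

At the lowest level, few edges remain between the reachable vertices that are
still unmarked. We find these edges with a grouping technique that Jin uses for
the same purpose \cite[Lemma~2.6]{jin}. Put
\[
\varphi=d^{k-2}\lceil d/g\rceil M(d,g,B)+Bw\sigma_0g .
\]

\begin{lemma}\label{lem:finish}
Let $S\subseteq U$ be subsets of a block of level $1$. There is a deterministic
procedure that computes $R=\reach_U(S)$. It takes $O(\varphi)$ time if each
vertex of $R$ has at most $\sigma_0$ predecessors in $R$.
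\end{lemma}
\myproof
Partition $\Sigma$ into $\lceil d/g\rceil$ groups of at most $g$ values. For
each $y\in\Sigma^{k-2}$ and each group $\Gamma$, form a matrix with a row for
each $b\in\Gamma$ and a column for each layer $V_i$ of the block except the
first. Its entry $(b,i)$ is 1 iff $(y,b)\in U\cap V_i$. Multiply the columns
$\Gamma$ of $A_y$ by this matrix. Entry $(a,i)$ of the product tells us whether
$(a,y)\in V_{i-1}$ has a successor $(y,b)\in U$ with $b\in\Gamma$. The first
term of $\varphi$ pays for computing and reading all these products.

Now mark $S$ and visit the layers from left to right. For each marked vertex,
scan the groups whose entry is 1, and mark its successors in $U$. This marks
exactly $R$. A scan takes $O(g)$ time and finds an edge of $G[R]$ that no other
scan finds. Under the stated condition, $G[R]$ has at most $Bw\sigma_0$ edges.
\myqed

We can now give the recursive procedure $\Search(j,I,U,S)$. Its arguments are a
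block $I$ of level $j\geq1$ and sets $S\subseteq U\subseteq I$. Its purpose is
to return $\reach_U(S)$.
\begin{enumerate}
\item If $j=1$, return the set computed by Lemma~\ref{lem:finish}.
\item Prepare the sets $U\cap J$ for all $B$ children $J$ of $I$, side by side.
Set $R=\emptyset$.
\item For each child $J$ from left to right, and for each class $W$ of $J$ in
order:
\begin{enumerate}
\item let $T=W\cap\bigl(S\cup R\cup\suc(R\cap J)\bigr)$;
\item compute $Y$ from $W$ and $T$ by Lemma~\ref{lem:mark};
\item add $Y$ and $\Search(j-1,\,J,\,W\setminus Y,\,T\setminus Y)$ to $R$.
\end{enumerate}
\item Return $R$.
\end{enumerate}
Every call makes fresh random choices. The samples at lower levels are drawn
only after $Y$ has been removed, so they adapt to the part of the graph that is
still unresolved.

\begin{theorem}\label{thm:general}
Under the assumptions of Section~\ref{sec:graph}, and for parameters
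satisfying (\ref{eq:params}), there is a randomised algorithm that always
enforces GAC on \slide. It takes $\Ot(n(\rho+\varphi)/B)$ expected time and
$O(nw)+\Ot(B^2Kw+\rho+\varphi)$ space.
\end{theorem}
\myproof
For a call $\Search(j,I,U,S)$, write $R^*=\reach_U(S)$. The call is
\emph{legal} if $R^*\cap J$ is $\sigma_{j-1}$-light for every child $J$ of $I$.
By the choice of $\sigma_{h-1}$, every call of level $h$ is legal. A call of
level $j\geq2$ is \emph{lucky} if its $B$ preparations succeed and the
following holds for each of their classes $W$: whenever $v\in R^*\cap W$ and
$|\anc_{R^*\cap W}(v)|>\sigma_{j-2}$, the set $\anc_{R^*\cap W}(v)$ contains a
pivot of $W$. Calls of level 1 are always lucky.

\smallskip\noindent\emph{Probability.}
Condition on everything that happens before a call of level $j\geq2$ begins.
This fixes $R^*$. Once the classes are chosen, each set $\anc_{R^*\cap W}(v)$
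is also fixed. The pivots are drawn afterwards, with probability
$\min(1,\lambda/\sigma_{j-2})$, and miss a given set of more than
$\sigma_{j-2}$ vertices with probability at most $e^{-\lambda}$. So the call is
lucky with high probability. Every call makes at most $Bt^2$ direct recursive
calls, whether or not it is lucky. A call of level $h$ thus leads to $d^{O(1)}$
calls in all. We choose the constant in $\lambda$ so that they are all lucky
with probability at least $1/2$.

\smallskip\noindent\emph{Correctness.}
Suppose that all calls are lucky. We show by induction on $j$ that a legal call
returns $R^*$ and makes only legal calls. For $j=1$ this is
Lemma~\ref{lem:finish}. Let $j\geq2$. For each child $J$, the set $R^*\cap J$
is $\sigma_{j-1}$-light and forward closed in $U\cap J$. By
Lemma~\ref{lem:classes}(c), the classes of $J$ cover it. It therefore suffices
to maintain the invariant that $R$ is the intersection of $R^*$ with the union
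of the classes processed so far.

Suppose the invariant holds when class $W$ of child $J$ is taken up. We claim
that
\begin{equation}\label{eq:class}
\reach_W(T)=R^*\cap W .
\end{equation}
The left side is contained in the right, as $R^*$ contains $S\cup R$ and is
forward closed in $U$. Conversely, let $v\in R^*\cap W$, and take a path from
$S$ to $v$ in $G[R^*]$. Let $x$ be the first vertex of the longest suffix of
this path that lies in $W$. We show that $x\in T$. If $x$ starts the path, then
$x\in S$. Otherwise, let $u$ precede $x$. If $u\notin J$, then $x$ is in the
layer that $J$ shares with the previous child. The classes of that child cover
its part of $R^*$, so $x\in R$. If $u\in J$, then $u$ is in a class of $J$
other than $W$. By Lemma~\ref{lem:classes}(a), this class precedes $W$, so
$u\in R\cap J$. In each case $x\in T$, which proves (\ref{eq:class}).

The set $Y$ is contained in $R^*\cap W$ and is forward closed in $W$. A path in
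$G[W]$ that ends outside $Y$ therefore avoids $Y$, and (\ref{eq:class}) gives
\[
\reach_{W\setminus Y}(T\setminus Y)=(R^*\cap W)\setminus Y .
\]
By (\ref{eq:class}) again, $Y$ contains every descendant in $G[W]$ of a pivot
in $R^*\cap W$. Since the call is lucky, $Y$ contains every $v\in R^*\cap W$
with $|\anc_{R^*\cap W}(v)|>\sigma_{j-2}$. Hence $(R^*\cap W)\setminus Y$ is
$\sigma_{j-2}$-light, and the recursive call is legal. By induction it returns
this set. Step 3(c) thus adds exactly $R^*\cap W$, and the invariant is
maintained.

\smallskip\noindent\emph{Time.}
Let $\theta_j$ be the greatest time taken by a legal call of level $j$ when all
calls are lucky. In a legal call of level 1, each vertex of $R^*$ has at most
$\sigma_0$ predecessors in $R^*$. So $\theta_1=O(\varphi)$. For $j\geq2$,
step~2 runs $B$ procedures that are $K$-parallel on blocks of length $B^{j-1}$,
and takes $\Ot(B^{j-1}\rho)$ time. Step 3(a) needs $B^{j-1}$ probes, all known
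in advance, and takes $O(B^{j-2}\rho)$ time. This also pays for the set
operations on $J$. Step 3(b) takes $\Ot(B^{j-2}\rho)$ time. Hence
\[
\theta_j\leq\Ot(B^{j-1}\rho)+Bt^2\bigl(\Ot(B^{j-2}\rho)+\theta_{j-1}\bigr).
\]
As $h$ is constant, $\theta_h=\Ot(B^{h-1}(\rho+\varphi))$.

\smallskip\noindent\emph{The whole sequence.}
Cover $G$ by at most $2n/B^h$ blocks of level $h$, where consecutive blocks
share a layer and the last is padded with empty layers. Process them from left
to right. For a block $I$, the set $S$ of reachable vertices in its first layer
is already known. Run $\Search(h,I,I,S)$, stopping it if it exceeds the bound
on $\theta_h$. If it returns a set $R$, check that $R$ agrees with $S$ on the
first layer and that $R\cap V_i=\suc(R\cap V_{i-1})$ on every later layer of
$I$. These equations have the correct answer as their only solution. Their
$B^h$ probes are known in advance and take $O(B^{h-1}\rho)$ time. If the run
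was stopped or the check fails, run the call again. We thus never accept a
wrong answer, and the expected number of runs per block is at most 2. The total
expected time is $\Ot(n(\rho+\varphi)/B)$. This includes the $O(nw)$ time for
pruning, because $\rho\geq Bw$.

\smallskip\noindent\emph{Space.}
At most $h$ calls are active at once. Their vertex sets, class numbers and
pivot flags take $O(nw)$ space. As the classes of a child are disjoint, the
stored lists take $\Ot(B^2Kw)$ space. In Lemma~\ref{lem:list}, we draw the
samples and use the lists one layer at a time, so the running sweeps take
$\Ot(BKw)$ space. The matrix products take $O(\rho+\varphi)$ space.
\myqed

It remains to choose the parameters. We use the following bound on rectangular
matrix multiplication, due to Uzna\'nski \cite{uznanski} and to Amanov, van den
Berg and Zuiddam \cite[Theorem~1.2]{avz}, who build on \cite{openai}. Let
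$\omega(a,b,c)$ be the exponent of multiplying an $x^a\times x^b$ matrix by an
$x^b\times x^c$ matrix over the rationals. For $a\geq b\geq c>0$,
\begin{equation}\label{eq:mm}
\omega(a,b,c)\leq
\begin{cases}
a+b & \mbox{if } c(a+b)\leq ab,\\[2pt]
(ab+bc+ca)^2/(4abc) & \mbox{otherwise.}
\end{cases}
\end{equation}
As usual, a Boolean product is obtained from the integer product, and takes
$O(x^{\omega(a,b,c)+\varepsilon})$ time on a word RAM for any $\varepsilon>0$.
In particular, $M(x,x,\lceil\sqrt{x}\,\rceil)=O(x^{2+\varepsilon})$. If
$g=B^2\leq d$, cutting the left matrix into $g\times g$ pieces gives
\begin{equation}\label{eq:groups}
\lceil d/g\rceil M(d,g,B)=O\bigl((d/g)^2g^{2+\varepsilon}\bigr)
=O(d^{2+\varepsilon}).
\end{equation}

\begin{theorem}\label{thm:main}
Fix $k\geq2$ and $\varepsilon>0$. Let $C$ have arity $k$ and be checkable in
constant time, and let the domains of $X_1,\ldots,X_n$ lie in a common set of
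$d$ values. GAC on $\slide(C,[X_1,\ldots,X_n])$ can be enforced by a randomised
algorithm that is always correct and takes:
\begin{enumerate}
\item[(i)] $O\bigl(nd^{k+\varepsilon}/\min(n,d)^{1/(2k+2)}\bigr)$ expected time
and $O(nd^{k-1}+d^{k+\varepsilon})$ space, for all $n\geq k$;
\item[(ii)] $O(nd^{k-1/4})$ expected time and $O(nd^{k-1})$ space, if
$n\geq d^{4k}$;
\item[(iii)] $O(nd^{1.787})$ expected time, if $k=2$ and $n=\Omega(d)$.
\end{enumerate}
\end{theorem}
\myproof
We apply Theorem~\ref{thm:general}. If a choice below gives $B<2$, the claimed
saving is at most a constant factor, and we use the intersection encoding
instead. Otherwise (\ref{eq:params}) holds. Powers of $\log d$ are absorbed by
using a smaller $\varepsilon$ in the bounds on $M$.

(i) Take $h=2k+2$, $B=\lfloor\min(n,d)^{1/h}\rfloor$,
$K=\lceil\sqrt d/B\rceil$ and $g=B^2$. Then $BK\leq2\sqrt d$, so
$\rho=O(d^{k+\varepsilon})$. Since $B/K\leq B^2/\sqrt d$ and
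$B^{4k+2}\leq d^2$,
\[
\sigma_0\leq1+2d^{k-1}\cdot d^2\cdot d^{-(2k+1)/2}=1+2\sqrt d .
\]
Also $Bg=B^3\leq\sqrt d$, because $h\geq6$. Hence $Bw\sigma_0g=O(d^k)$, and
(\ref{eq:groups}) gives $\varphi=O(d^{k+\varepsilon})$. The time bound follows
from $B\geq\min(n,d)^{1/h}/2$, and the space bound from $B^2K\leq2d$.

(ii) Take $h=13(k-1)+1$, $B=\lfloor d^{0.3}\rfloor$,
$K=\lceil d^{0.38}\rceil$ and $g=B^2$. Then $B^h\leq d^{4k}$. We have
$(B/K)^{h-1}\leq d^{-1.04(k-1)}$, so $\sigma_0\leq2$. As $Bg\leq d$, we get
$\varphi=O(d^{k+\varepsilon})$ from (\ref{eq:groups}). By (\ref{eq:mm}),
$\omega(1,1,0.68)<2.048$, so $\rho=O(d^{k+0.048})$. The expected time is
$\Ot(nd^{k-0.252})$. The term $nw$ dominates the space.

(iii) Take $h=4$, $B=g=\lfloor\min(n,d)^{1/4}\rfloor=\Theta(d^{1/4})$ and
$K=\lceil d^{0.405}\rceil$. By (\ref{eq:mm}), $\omega(1,1,0.655)<2.0367$, so
$\rho=O(d^{2.0367})$. Also $\omega(1,\frac14,\frac14)\leq81/64$, so the first
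term of $\varphi$ is $O(d^{2.016})$. Finally, $\sigma_0=O(d^{0.535})$, so the
second term is $O(d^{2.035})$. The expected time is $\Ot(nd^{1.7867})$.
\myqed

The existence of a polynomial saving does not depend on the recent bound
(\ref{eq:mm}). Coppersmith's algorithm \cite{coppersmith} already gives
$M(x,x,\lceil x^{1/6}\rceil)=O(x^{2+\varepsilon})$. Take $h=6k+7$,
$B=\lfloor\min(n,d)^{1/h}\rfloor$, $K=\lceil d^{1/6}/B\rceil$ and $g=B^6$. Then
$\sigma_0\leq2$ and $Bg\leq d$, and we obtain (i) with $6k+7$ in place of
$2k+2$.

\section{LIMITS ON PROPAGATING SLIDE}

Theorem~\ref{thm:main} saves a power of $d$ only when $n$ is at least a power
of $d$. It also takes $d$ to be the size of a common set of values, whereas the
bound in \cite{slide} needs only that each domain has at most $d$ values.
Neither restriction can be removed.

\begin{theorem}\label{thm:lower}
Fix $k\geq2$. Consider a randomised algorithm that always enforces GAC on
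\slide\ and accesses $C$ only through constraint checks. For every $n\geq k$,
its worst-case expected number of checks is $\Omega(d^k)$ when the domains lie
in a common set of $d$ values. It is $\Omega(nd^k)$ when the domains are
arbitrary sets of at most $d$ values each.
\end{theorem}
\myproof
Let $d>k$. Take a value $\bot$ and $k$ disjoint sets $E_1,\ldots,E_k$ of
$\lfloor(d-1)/k\rfloor$ other values. Give the first $k$ variables these sets
as domains, and give the rest the domain $\{\bot\}$. Let $C$ accept the tuples
that contain $\bot$ and one further tuple, chosen uniformly from
$E=E_1\times\cdots\times E_k$. Enforcing GAC reveals this tuple. An algorithm
that is always correct must check it or exclude all other tuples of $E$. This
takes $\Omega(|E|)=\Omega(d^k)$ expected checks in $E$.

For the second claim, place $\lfloor(n+1)/(k+1)\rfloor$ such segments of $k$
variables along the sequence, separated by variables with domain $\{\bot\}$.
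Any remaining variables also get this domain. Use fresh values and an
independent hidden tuple for each segment. Any $k$ consecutive variables either
form a segment or include a variable with value $\bot$. So GAC reveals every
hidden tuple. Whatever the other hidden tuples are, each segment needs
$\Omega(d^k)$ expected checks in its own set $E$. These sets are disjoint, so
the expectations add.
\myqed

\section{RELATED WORK}

Bessiere, Hebrard, Hnich, Kiziltan and Walsh gave the intersection encoding of
\slide\ \cite{slide}, crediting Bart\'ak for a special case. Our graph $G$ is
their encoding, and the forward and backward searches follow Pesant's
propagator for \regular\ \cite{pesant}. Their propagator is deterministic and
incremental, and ours is neither.

Potechin and Shallit asked whether the simulation of a dense nondeterministic
automaton can be made polynomially faster \cite{ps}. Bringmann, Gr{\o}nlund,
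K\"unnemann and Larsen conjectured that it cannot \cite{bgkl}. They used matrix
multiplication to verify a guessed simulation, which is the idea behind
Lemma~\ref{lem:batch} and our final check. The online matrix-vector algorithm
of Larsen and Williams \cite{lw} can be applied to each matrix $A_y$. For long
sequences it saves a factor $2^{\Omega(\sqrt{\log d})}$, a guarantee that falls
short of any power of $d$.

Jin refuted the conjecture \cite{jin}, and this is the work closest to ours.
For a constant alphabet, Jin's algorithm finds the reachable states of an
$s$-state automaton along a word of length $n$ in time
$ns^2/\min(n,s)^{\Omega(1)}$, up to logarithmic factors. The time is
$O(s^{2.799841})$ when $n=s$. This problem is a binary \slide: the values are
pairs of a state and a letter, the domains fix the letters, and $C$ checks
transitions. Theorem~\ref{thm:main}(iii) therefore solves it in $O(s^{2.787})$
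expected time when $n=s$. Inenaga has since given a deterministic algorithm
taking $O(s^3+ns^{2-\delta})$ time for a small $\delta>0$ \cite{inenaga}.

Jin's algorithm already preprocesses blocks side by side, uses a sample to find
the vertices with many reachable predecessors, and finds the others by
grouping. It samples once, and traces each sampled vertex separately. In $G$, a
vertex has at most $d$ predecessors in a layer of up to $d^{k-1}$ vertices. A
useful sample then needs at least $d^{k-2}$ vertices per layer. Writing down
one array for each of them costs $d^{2k-3}$ per layer, which is at least $d^k$
when $k\geq3$. Our contribution is Lemma~\ref{lem:classes} and the recursion it
permits. The sample becomes $K$ times denser at each level, yet a vertex is
only ever related to $\Ot(K)$ pivots of its class.

Random pivots have a long history in parallel reachability, from Ullman and
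Yannakakis \cite{uy} to Fineman \cite{fineman} and Jambulapati, Liu and Sidford
\cite{jls}. The last two papers also measure progress by numbers of ancestors
and descendants, and the last raises the sampling rate as it recurses.
Hoppenworth, Li, Mahabadi and Tarnawski solve reachability on $\nu$ vertices in
$\nu^{1/3+o(1)}$ semi-streaming passes \cite{hlmt}. These bounds on depth or
passes grow with the number of vertices. For $k\geq3$ and $n\leq d$, even
$(nd^{k-1})^{1/3}$ is at least $n$, so they do not improve on visiting the
layers in turn. Finally, three of our tools are adapted from standard
techniques. Lemma~\ref{lem:list} isolates witnesses as in Seidel's algorithm
\cite{seidel}. Lemma~\ref{lem:split} estimates numbers of descendants by
sampling, following Cohen \cite{cohen}. The halving in Lemma~\ref{lem:classes}
resembles the peeling of sparse graphs by Barenboim and Elkin \cite{be}.

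\section{CONCLUSIONS}

The repetition of a single constraint down a sequence can be exploited at every
fixed arity. With a common set of $d$ values and constant-time checks, GAC on
\slide\ takes polynomially less than $nd^k$ expected time as soon as $n$ is at
least a fixed power of $d$. When $n=d^{o(1)}$, or the domains are unrelated, no
such saving is possible. We have not determined the best exponent. In
particular, our saving for $n=d$ decreases with $k$, and it is open whether it
must. It would also be interesting to remove the randomisation, and to obtain
a comparable saving for \cardpath\ at all sequence lengths.

\end{document}
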